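# The Cutting Plane Tree Algorithm with Arbitrary Extreme-Point Cuts Has Ackermannian Worst-Case Length

Claude

*Autonomous unpublished manuscript*

Chen, Küçükyavuz and Sen (2011) proved that their cutting plane tree algorithm is finite on feasible mixed-integer linear programs with bounded integer variables, whichever violated extreme point of the cut generation LP is used. We determine how long such a run can be. For all $U$ in an arithmetic progression, the longest run on
$$\min\{x_1-x_2 : 2x_2-2x_1\le 1,\ x\in\{0,\dots,U\}^2\}$$
has between $\mathrm{Ack}(\lfloor U/200\rfloor)$ and $\mathrm{Ack}(4U+4)$ iterations, where Ack is the Ackermann function. Hence the convergence theorem admits no primitive recursive bound, even for two variables. The cause is the rule that passes earlier cuts to the cut generation LP. If all earlier cuts are passed, the same instance has an infinite run. If none are passed, then in fixed dimension every run is polynomial in the number of constraints and the variable bounds. Our long runs use extreme points that are violated but not always optimal. The polynomial bound also holds if every cut is optimal under the standard normalization and is stored without rescaling.

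*Key words:* Mixed-integer programming, disjunctive programming, finite convergence, lower bounds, Ackermann function.

## 1. Introduction

A finitely convergent disjunctive method for mixed-integer linear programs (MILP) must specify which earlier cuts may be used to derive new ones. Sen and Sherali (1985) showed that unrestricted reuse can destroy convergence. For facial disjunctive programs, and in particular for binary MILP, finiteness is obtained by ordering the disjunctions and deriving cuts for each one only from cuts for its predecessors (Jeroslow 1980, Balas et al. 1993).

For general integer variables, two-term disjunctions on single variables reach the convex hull only in the limit (Owen and Mehrotra 2001). Chen et al. (2011) overcame this with the *cutting plane tree* (CPT) algorithm, whose disjunction consists of the leaves of a growing tree. Each node of the tree records which earlier cuts enter its cut generation LP (CGLP), and a visit to a node updates the records of its descendants. Their convergence proof rests on the fact that each CGLP has finitely many extreme points. It gives no bound on the number of iterations.

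Several limits of disjunctive methods are known. Jörg (2007) and Dash et al. (2014) give exponential lower bounds on the size of the disjunctions that may be needed. Basu et al. (2023) show that proofs by two-term variable disjunctions can be exponentially long, or fail to exist, in fixed dimension. The work closest to ours is Fischetti et al. (2011). They observe that extreme points of the CGLP can give dominated cuts, and that redundant constraints create additional extreme points. We study what happens when this effect is compounded over a run.

We ask three questions:

- What bound on the number of iterations does the CPT algorithm satisfy?
- Can the bound be made exponential, or at least primitive recursive?
- What changes if earlier cuts are always reused, or never reused?

Theorem 1 gives an upper bound of Ackermann type. Our main result, Theorem 2, shows that growth of this type occurs with two bounded variables and one constraint. We know of no earlier non-primitive-recursive lower bound for a finitely convergent cutting plane algorithm. Theorem 3 answers the third question.

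The lower bound concerns the algorithm as it is stated and analyzed by Chen et al. (2011), where any violated extreme point may be chosen. The same freedom arises when a cut is read from an arbitrary extreme Farkas certificate. We make no such claim for implementations that solve the CGLP to optimality. Indeed, Theorem 3 shows that one standard way of doing so removes the effect.

## 2. The Algorithm and Its Cuts

Consider a feasible problem
$$\min\{c^Tx : Ax\le b,\ x\in\mathbb Z_+^{n_1}\times\mathbb R_+^{n-n_1}\},\tag{1}$$
with integer bounds $x_j\le u_j$ for $j\le n_1$. Let $X_L$ be its linear relaxation, which we assume has a finite optimum. Each node $\sigma$ of the tree carries a box $C_\sigma$, given by bounds on the integer variables. The root box is given by $0\le x_j\le u_j$. We restate Algorithm 2 of Chen et al. (2011).

**Algorithm 1** (Cutting plane tree). Let $X_1=X_L$. For $k=1,2,\dots$:

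1. Find an optimal vertex $x^k$ of $X_k$. Stop if it is feasible for (1).
2. *Visit* the deepest node $\sigma$ with $x^k\in C_\sigma$.
3. If $\sigma$ is a leaf, split it on the first fractional integer variable, discard any child that misses $X_k$, and set $m_\sigma=k$. Otherwise, set $m_\tau=k$ for every non-leaf proper descendant $\tau$ of $\sigma$.
4. Form the CGLP for the union of the sets $X_{m_\sigma}\cap C_\tau$ over all leaves $\tau$. Choose an extreme point whose inequality cuts off $x^k$, and add this inequality to obtain $X_{k+1}$.

The *length* of a run is its number of cuts. The rows of $X_{m_\sigma}$ form the *pool* of $\sigma$. Pools never shrink.

We use the usual CGLP (Balas 1979). Identify a row $\alpha^Tx\le\alpha_0$ with the vector $(\alpha,\alpha_0)\in\mathbb R^{n+1}$. For a leaf $\tau$, let $\mathcal R_\tau$ consist of the pool, the bounds of $C_\tau$, and the trivial row $0\le1$. Consider the pointed cone defined by
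$$(\pi,\pi_0)=\sum_{v\in\mathcal R_\tau}\lambda_{\tau v}\,v\quad\text{for every leaf }\tau,\qquad\lambda\ge0.\tag{2}$$
The *standard normalization* requires the multipliers of the nontrivial rows to sum to one. The extreme points of the CGLP are then the normalized extreme rays of (2). Theorems 1 and 2 use only these rays, so they hold equally for positively weighted sums and for the normalization $\pi^Tx^k-\pi_0=1$.

LEMMA 1. *At iteration $k$, every leaf $\tau$ satisfies $X_m\cap C_\tau=X_L\cap C_\tau$ for all $m\le k$. Step 4 can be carried out for any value $m_\sigma\le k$.*

*Proof.* Every leaf is contained in a leaf of each earlier tree. By induction, no cut removes a point of $X_L\cap C_\tau$, which proves the first claim.

Let $Y\subseteq X_k$ be the closed convex hull of the sets $X_L\cap C_\tau$ after Step 3. Every extreme point of $Y$ lies in one of these sets. Since $x^k$ is a vertex of $X_k$ and lies in none of them, $x^k\notin Y$. The maximum violation in the CGLP is therefore positive, and it is attained at an extreme point. □

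Thus earlier cuts do not change the set of valid inequalities. They matter only because they create new extreme rays.

LEMMA 2. *Take a solution of (2) with $(\pi,\pi_0)\ne0$. Let $V_\tau$ be the span of the rows with a positive multiplier for leaf $\tau$.*

*(a) The solution spans an extreme ray if and only if these rows are linearly independent for each $\tau$ and $\dim\bigcap_\tau V_\tau=1$.*

*(b) Fix a set of $\nu$ rows. Over all lists of leaves, extreme rays supported on these rows give at most $2\nu^{n^2}$ inequalities, up to positive scaling.*

*Proof.* The smallest face containing the solution has the dimension of the solution space of the equations in (2), restricted to its support. This dimension is $\dim\bigcap_\tau V_\tau$ plus the dimensions of the spaces of linear dependencies within the leaves. This gives (a).

For (b), note that the line $\bigcap_\tau V_\tau$ is already the intersection of at most $n$ of the $V_\tau$, each a proper subspace of $\mathbb R^{n+1}$. Each of these is spanned by at most $n$ rows. There are at most $\nu^{n^2}$ such choices, and a line has two directions. □

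Let $\rho$ be the number of rows of $X_L$ plus $1+2\sum_j(u_j+1)$. This accounts for the original rows, the trivial row, and every bound that a leaf can have.

EXAMPLE 1. Our running example is a parity problem in the spirit of Jeroslow (1974):
$$\min\{x_1-x_2 : 2x_2-2x_1\le1,\ 0\le x_1,x_2\le U,\ x\in\mathbb Z^2\}.\tag{3}$$
Its optimal value is $0$, and its relaxation has value $-1/2$.

## 3. An Upper Bound

Define $f_0(k)=k+1$ and $f_{i+1}(k)=f_i^{(k)}(k)$, where the superscript denotes iteration. Thus $f_1(k)=2k$ and $f_2(k)=k2^k$. For $k\ge2$, the value $f_i(k)$ increases in both $i$ and $k$. The function $\mathrm{Ack}(k)=f_k(k)$ eventually exceeds every primitive recursive function (Löb and Wainer 1970). The counting argument below is of a kind familiar in termination analysis (see Figueira et al. 2011).

THEOREM 1. *For problem (1), let $\Delta=\sum_ju_j$, $T=\prod_j(u_j+1)$ and $k_0=\rho+T+16n^4$. Every run of Algorithm 1 has length at most $f_{2\Delta+3}(k_0)$.*

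*Proof.* Each split lowers the sum of the side lengths of a box, so every visited node has depth less than $\Delta$. Call a possibly empty interval $[k',k'')$ of iterations an *$i$-stretch* if it contains no split and visits only nodes of depth at least $\Delta-i$. We claim that
$$k''<f_{2i+2}(k)\quad\text{whenever }k\ge\max\{k',k_0\}.$$
This holds for $i=0$, since a $0$-stretch is empty.

In an $(i+1)$-stretch, the pools at depth $\Delta-i-1$ do not change, and they consist of rows of $X_{k'}$. No cut is added twice. By Lemma 2(b), the number of visits to this depth is at most
$$2(\rho+k)^{n^2}\le2(2k)^{n^2}\le2^{1+k/2}<f_2(k).$$
These visits divide the interval into at most $f_2(k)$ intervals, each an $i$-stretch. By induction,
$$k''<f_{2i+2}^{(f_2(k))}(k)\le f_{2i+3}(f_2(k))\le f_{2i+4}(k),$$
which proves the claim.

A run has fewer than $T$ splits. It therefore consists of at most $T$ intervals that are $\Delta$-stretches, separated by single iterations. Its length is at most $f_{2\Delta+2}^{(T)}(k_0)\le f_{2\Delta+3}(k_0)$. □

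*Example 1 (cont.)* Here $\Delta=2U$ and $k_0\le f_2(4U+4)$. Every run has length at most
$$f_{4U+3}(f_2(4U+4))\le\mathrm{Ack}(4U+4).$$

## 4. A Long Run in Two Variables

We now show that the second question has a negative answer. Fix $N=420\cdot2^{15}$. We have not tried to make the constants small.

THEOREM 2. *Let $U=7(M+1)$, where $M$ is a positive multiple of $N!$. There is a run of Algorithm 1 on (3) of length at least $\mathrm{Ack}(\lfloor U/200\rfloor)$. During that many iterations, $x^k$ is the lexicographically smallest optimal vertex and the LP value is at most $-0.48$.*

The run first builds a tree whose internal nodes form a path. It then proceeds in rounds. Each round uses earlier cuts to produce a new family of cuts with half the spacing. For the next round to use this family, the run must visit an ancestor and add a cut from that ancestor's older pool. The finer that pool is, the less progress the cut has to make. A node with a fine pool can therefore be visited many times, and these repetitions nest along the path.

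### 4.1. The tree

Write $t=x_1$ and $h=x_2-x_1$. A *line* is an affine function $\ell(t)$ with slope greater than $-1$, and it stands for the cut $h\le\ell(t)$. Let $E(t)$ be the minimum of $1/2$, $U-t$ and all lines added so far. It is concave, and it will be nonnegative on $[0,U]$. Call the leftmost maximizer $t^*$ of $E$ the *peak*. The lexicographically smallest optimal vertex has $t=t^*$ and $h=E(t^*)$.

A cut is *admissible* if Step 4 may choose it. It is *anchored* at a point $P$ through a leaf $\tau$ if it is a nonnegative combination of rows of $\mathcal R_\tau$ that are tight at $P$. The point $P$ need not be feasible.

LEMMA 3. *Suppose that a cut removes $x^k$ and is valid for $X_L\cap C_\tau$ for every leaf $\tau$. If it is anchored at two distinct points through two distinct leaves, then it is admissible.*

*Proof.* Use the given combinations for these two leaves and Farkas' lemma for the others. By Carathéodory's theorem, reduce each combination to linearly independent rows. Every vector in $\bigcap_\tau V_\tau$ is tight at both points, so this space has dimension one. Lemma 2(a) applies. □

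Define the boxes
$$\sigma_{2j+1}=[j,U]\times[j,U],\qquad\sigma_{2j+2}=[j,U]\times[j+1,U],\qquad Q_j=[j,U]\times\{j\}.$$
In iteration $k\le2U$, the LP solution will be $x^k=((k-1)/2,\ k/2)$, and it will lie in the leaf $\sigma_k$. For $k=2j+1$, the split creates $Q_j$ and $\sigma_{k+1}$. For $k$ even, it creates $\sigma_{k+1}$ and a discarded child.

For $k<2U$, we add the line $t/k$, that is, the cut $kx_2-(k+1)x_1\le0$. It removes $x^k$. It is valid on each $Q_j$, where $h\le0$, and it is anchored at the origin through $Q_0$. It is also anchored at $x^{k+1}$ through $\sigma_{k+1}$, because it is the sum of

- $(k+1)h\le(k+1)/2$ and $-x_2\le-(k+1)/2$, if $k$ is odd;
- $kh\le k/2$ and $-x_1\le-k/2$, if $k$ is even.

Hence it is admissible, and the next peak is $k/2$, as required.

After the split in iteration $2U$, the leaves are $Q_0,\dots,Q_U$, where $Q_U=\sigma_{2U+1}$. No further split occurs while $E(t^*)>0$. If $j\le t^*<j+1$, the algorithm visits $\sigma_{2j+1}$ or $\sigma_{2j+2}$. We call these two nodes *level $j$*. Step 3 gives two properties.

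**(P1)** The pools of level $j$ contain the lines $t/q$ for all integers $1\le q\le2j$. The line $t/q$ passes through the point $(x_2,h)=(i,\ i/(q+1))$ for every $i$.

**(P2)** A visit to level $j$ after iteration $2U$ puts all earlier cuts into the pools of all levels greater than $j$.

From now on, every line that is nonnegative on $[0,U]$ is valid for all leaves. We obtain anchors as follows.

LEMMA 4. *Let $\ell$ cut off $x^k$, let $g$ be a line in the current pool, and let $j\in\{0,\dots,U\}$.*

*(a) If $\ell$ and $g$ meet at a point with $x_1=j>x_1^k$, then $\ell$ is anchored there through $Q_j$.*

*(b) The same holds if they meet at a point with $x_2=j<x_2^k$.*

*(c) If $\ell(U)=0$, then $\ell$ is anchored at $(U,U)$ through $Q_U$.*

*Proof.* For (a), write the cuts as $\phi_\ell(x)\le0$ and $\phi_g(x)\le0$, with coefficient $1$ on $x_2$. Then $\phi_\ell=\phi_g+\mu(j-x_1)$ for some $\mu$. Since $\phi_\ell(x^k)>0\ge\phi_g(x^k)$, we have $\mu>0$, and $j-x_1\le0$ is a bound of $Q_j$.

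For (b), scale both cuts to have coefficient $-1$ on $x_1$. Then $\phi_\ell=\phi_g+\mu(x_2-j)$, and again $\mu>0$.

For (c), combine $x_2\le U$ and $-x_1\le-U$. □

### 4.2. A first family of cuts

Put
$$B=U-7=7M,\qquad W=\lceil0.99U\rceil,\qquad S(y)=2y-\tfrac{13}{14}.$$
A set of lines is *$\delta$-fine at height $y$* if, for each $e\in\{1,2,3,6\}$, every multiple of $e\delta$ in
$$J_e(y)=[\,y-eS(y),\ y\,]$$
is the value at $t=B+e$ of some line in the set. The intervals $J_e(y)$ shrink as $y$ decreases, so this property persists at lower heights.

Starting in iteration $2U$, add the lines $s(U-t)$ for $s=i/N$, where $i$ decreases through the integers from $N/2$ to $N/14$. After each one, the peak is its crossing with $t/(2U-1)$. This crossing lies to the right of $B$, since $7s\ge1/2>B/(2U-1)$. The first line cuts off $x^{2U}$, and each later line cuts off the peak left by its predecessor.

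Each line is anchored at $(U,U)$. It meets $x_2=B$ at $h=7s/(1-s)$, and this equals $B/(q+1)$ for
$$q+1=M(N-i)/i.$$
The right side is an integer between $M$ and $13M$. By (P1) and Lemma 4(b), we have a second anchor. Thus all these lines are admissible.

They are $2^{-15}$-fine at height $1/2$. Indeed, $J_e(1/2)=[(7-e)/14,\ 1/2]$. A multiple $z$ of $2^{-15}$ in this interval is attained by $s=z/(7-e)$, which is a multiple of $1/N$ in $[1/14,1/2]$.

For the rest of the construction we maintain a number $y$, initially $0.49$, such that
$$E(t)\ge y\quad\text{for }W\le t\le B.\tag{4}$$
This holds now, because $t/(2U-1)\ge0.495$ and $(U-t)/14\ge1/2$ on this interval. Each later operation lowers $y$ by a stated *cost*, and "fine" refers to the current $y$ unless another height is named.

In Section 4.4 we check that the costs sum to less than $0.01$. We may therefore assume $0.48\le y\le0.49$, which gives $0.03<S(y)<0.06$. The lines $t/(2U-1)$ and $(U-t)/14$ then force
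$$B/2+1<t^*<B+1.\tag{5}$$
In particular, Lemma 4(a) is available at every column $B+e$.

### 4.3. The operations of a round

Call a line *$\eta$-flat* if its values on $[0,U]$ lie in $[y-\eta,y)$. By (4), such a line cuts off the peak, and adding it costs $\eta$. We use two kinds.

- A horizontal $\eta$-flat line moves the peak to a level below $W$, since it lies strictly below $E(W)$.
- An $\eta$-flat line $a$ of positive slope is called a *lift*. After it is added, $E=a$ on $[W,B]$ and slightly beyond $B$. By concavity and (5), the new peak lies in $(B,B+1)$.

LEMMA 5. *(a) There is always an admissible horizontal line of cost $15/B$, and an admissible lift of cost $15/B$.*

*(b) Suppose that the current pool is $\delta$-fine and $2(U+1)\delta\le0.01$. Then there is an admissible lift of cost $2(U+1)\delta$ whose values at integers are multiples of $2\delta$.*

*Proof.* (a) Let $i$ be the largest integer with $2i/B\le y-7/B$. Then $2i/B>y-9/B$, $i\ge B/5$ and $2i+1\le B/2$. In the coordinates $(x_2,h)$, put
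$$P=\Big(i,\frac{2i}B\Big),\qquad P'=\Big(2i,\frac{2i}B\Big),\qquad P''=\Big(2i+1,\frac{2i+1}B\Big).$$
The point $P$ lies on $t/(B/2-1)$, and the other two lie on $t/(B-1)$. Both lines are in the pool by (P1) and (5).

The line $PP'$ is horizontal. The line $PP''$ has positive slope at most $1/(Bi)\le5/B^2$, so on $[0,U]$ it stays within $6/B$ of $2i/B$. Both are $(15/B)$-flat, and Lemma 4(b) gives two anchors for each.

(b) Take slope $2\delta$, and let the value at $U$ be the largest multiple of $2\delta$ below $y$. This line is $2(U+1)\delta$-flat. Its values at $B+1$ and $B+2$ are multiples of $2\delta$ in $J_1(y)$ and $J_2(y)$. Lemma 4(a) gives two anchors. □

The next lemma halves the spacing at a cost proportional to the spacing.

LEMMA 6. *Suppose that a lift $a$ has just been added, and let $y_0$ be the value of $y$ before its cost was charged. Suppose that the pools of levels $B-1$ and $B$ are $\delta$-fine at height $y_0$, where $\delta\le2^{-15}$.*

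*(a) There is a sequence of admissible lines, of total cost $42\delta$, after which the set of all cuts is $(\delta/2)$-fine.*

*(b) If the values of $a$ at integers are multiples of $2\delta$, then one further admissible line, of cost zero, moves the peak to any prescribed integer $j\in[W,B-2]$.*

*Proof.* (a) Let $p$ be the odd multiple of $3\delta$ in $[a(B)-6\delta,\ a(B))$. Note that $p<y_0$. Add the lines
$$\ell_s(t)=p-s(t-B),\qquad s\in\tfrac\delta2\mathbb Z,\quad6\delta\le s\le S(y_0)-(y_0-p),$$
in decreasing order of $s$. Let $y_1$ be the value of $y$ after the cost $42\delta$ is charged. Then $p\ge y_1+36\delta$. Since $\ell_s\ge p$ for $t\le B$, (4) is preserved. Since $\ell_s(U)>0.48-7(0.06)>0$, the lines are valid.

*Each line is violated.* The first is violated because the peak lies to the right of $B$ and has height greater than $p$. We have $\ell_s(B)<a(B)$ and $\ell_s(B-1)\ge a(B)>a(B-1)$. Thus $\ell_s$ crosses $a$ at some $t_s\in(B-1,B)$, and $t_s$ moves left as $s$ decreases. After $\ell_s$ is added, $E=a$ on $[W,t_s]$ and the peak is $t_s$. The next line lies strictly below $\ell_s$ there.

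*Each line is admissible.* The upper bound on $s$ gives $\ell_s(B+e)=p-es\in J_e(y_0)$. If $s$ is a multiple of $\delta$, then $p-es$ is a multiple of $e\delta$ for $e=1,3$. If $s$ is an odd multiple of $\delta/2$, the same holds for $e=2,6$. Only levels $B$ and $B-1$ are visited, so Lemma 4(a) gives two anchors in either case.

*The new lines are $(\delta/2)$-fine.* Let $z\in J_e(y_1)$ be a multiple of $e\delta/2$, and put $s=(p-z)/e$. Since $p$ is a multiple of $3\delta$ and $e$ divides $6$, the number $s$ is a multiple of $\delta/2$. Also $s\ge36\delta/6=6\delta$, and
$$s\le p-y_1+S(y_1)=S(y_0)-(y_0-p)-(y_0-y_1).$$
Hence $\ell_s$ was added, and $\ell_s(B+e)=z$. This also shows that the sequence is nonempty.

(b) The peak now lies in $(B-1,B)$, and $E=a$ between $W$ and the peak. The horizontal line at height $a(j)$ cuts off the peak. Its height is a multiple of $2\delta$ in $J_1(y_0)\subseteq J_2(y_0)$, so it is anchored at columns $B+1$ and $B+2$. Since $E\le a$ and $a$ is increasing, the new peak is $j$. Finally, $a(j)\ge y_1$, so (4) still holds. □

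### 4.4. The order of the visits

*Proof of Theorem 2.* After the cuts of Section 4.2, add the horizontal line of Lemma 5(a). Then perform rounds numbered $r=15,16,\dots$.

Round $r$ starts with the peak at a level at most $B-2$, and with the set of all cuts $2^{-r}$-fine. Its first cut is a lift. By (P2), that iteration makes the pools of all deeper levels $2^{-r}$-fine. The round then applies Lemma 6(a) with $\delta=2^{-r}$ and ends with a horizontal line.

Let $R=\lceil2\log_2U\rceil$. Rounds $15,\dots,R-1$ take both the lift and the horizontal line from Lemma 5(a). Round $R$ starts with the lift of Lemma 5(a), followed by a second lift from Lemma 5(b) with $\delta=2^{-R}$. Every later round takes its lift from Lemma 5(b). From round $R$ onward, Lemma 6(b) therefore lets us prescribe the level at which the next round starts.

After round $R$, the starting levels are given by the call $\mathrm{Run}(W)$ to the following procedure.

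> $\mathrm{Run}(j)$: Let $r$ be the number of the next round. Repeat $r$ times: perform one round starting at level $j$, and then call $\mathrm{Run}(j+1)$ if $j<B-2$.

Suppose that a call $\mathrm{Run}(j)$ begins with round $r$. Round $r-1$ started at a level below $j$. By (P2), the pools of level $j$ are $2^{-(r-1)}$-fine, and they remain so. Each of the $r$ lifts that this call makes at level $j$ can use Lemma 5(b) with $\delta=2^{-(r-1)}$. Together they cost $4(U+1)r2^{-r}$.

Different calls begin with different rounds, and Lemma 5(a) is used at most $2R$ times. The total cost is thus at most
$$42\sum_{r\ge15}2^{-r}+\frac{30R}B+2(U+1)2^{-R}+4(U+1)\sum_{r>R}r2^{-r}.\tag{6}$$
The first term is less than $0.003$. The last sum equals $(R+2)2^{-R}$. Since $2^R\ge U^2$ and $U>10^6$, the other three terms together are less than $0.002$. Hence $y\ge0.48$ throughout, as assumed. By (4), the LP value stays at most $-0.48$.

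It remains to count the rounds. Let $G_i(r)$ be the number of the first round after a call $\mathrm{Run}(B-1-i)$ that begins with round $r$. Then $G_1(r)=2r=f_1(r)$. Moreover, $G_{i+1}(r)$ is obtained from $r$ by applying the map $r'\mapsto G_i(r'+1)$ exactly $r$ times. By induction, $G_i\ge f_i$.

Put $d=B-1-W$, so that $d-1\ge U/100-10\ge U/200$. Counting the iterations of Section 4.1 as well, the run has length at least
$$G_d(R+1)\ge f_d(2)=f_{d-1}(f_{d-1}(2))\ge f_{d-1}(d-1)\ge\mathrm{Ack}(\lfloor U/200\rfloor).\qquad\square$$

The contrast with the algorithm of Balas et al. (1993) is instructive. There, a CGLP receives only cuts generated for earlier variables. Applying Lemma 2(b) once for each variable bounds the number of cuts by a doubly exponential function. In Algorithm 1, a visit to an ancestor gives a node all earlier cuts, including its own. The construction depends on this feedback.

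## 5. Other Rules for Reusing Cuts

We turn to the third question.

THEOREM 3. *(a) Suppose that Step 4 uses $X_k$ in place of $X_{m_\sigma}$. For $U$ as in Theorem 2, problem (3) has an infinite run whose LP values never exceed $-0.48$.*

*(b) Suppose that Step 4 uses $X_L$ in place of $X_{m_\sigma}$. Then every run on (1) ends with an optimal solution after at most $2\rho^{n^2}$ cuts.*

*(c) The conclusion of (b) also holds for Algorithm 1 if each extreme point maximizes the violation under the standard normalization, and each cut is stored as the CGLP returns it.*

*Proof.* (a) Larger pools preserve all the anchors used in Section 4. Follow that run through round $R$, and start every later round at level $W$. The pool in round $r$ is now $2^{-r}$-fine, so the lift costs $2(U+1)2^{-r}$. The total cost of the infinitely many rounds is bounded by (6).

(b) By Lemma 1, a cut exists until the algorithm stops. All cuts come from extreme rays supported on the same set of at most $\rho$ rows, and no cut is added twice. Lemma 2(b) applies.

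(c) A cut generated when there is only one leaf is a copy of a bound, by Lemma 2(a). Consider any other stored cut. When it was generated, every leaf carried positive weight in the normalization, so each carried weight less than one.

Suppose that a later optimal solution uses this cut for a leaf $\tau$. Replace the cut by its derivation for the earlier leaf containing $\tau$, using the tighter bounds of $\tau$. The pool rows in that derivation precede the cut, so they are in the current pool. We obtain the same inequality with smaller total weight. Normalizing again increases its violation, which is a contradiction. Hence only the $\rho$ rows of part (b) are ever used. □

*Example 1 (cont.)* Every run needs at least $2U$ splits. Indeed, each point $((q-1)/2,\ q/2)$, $1\le q\le2U$, remains in the relaxation while it lies in a leaf, and a split removes at most one of these points from the leaves. Table 1 collects the bounds.

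**Table 1** Longest run on (3), for $U$ as in Theorem 2.

| Rows given to the CGLP | Extreme point | Longest run |
|---|---|---|
| $X_L$ | any violated one | between $2U$ and $O(U^4)$ |
| $X_{m_\sigma}$ | optimal, as in Theorem 3(c) | between $2U$ and $O(U^4)$ |
| $X_{m_\sigma}$ | any violated one | $\mathrm{Ack}(\Theta(U))$ |
| $X_k$ | any violated one | infinite |

When extreme points are chosen freely, some restriction on reuse is therefore necessary. Forbidding reuse altogether loses no valid inequality and gives a polynomial bound in fixed dimension. We have not determined the worst case when the CGLP is solved to optimality but the stored cuts are rescaled, since the exchange argument of Theorem 3(c) then fails.
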